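# The Best Margin Distribution Guarantee for Polynomial Classifiers of Fixed Degree, unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Soft margin algorithms guarantee a training error that is bounded by a function of the margin distribution. We ask whether any efficient algorithm can guarantee a smaller function. We answer this exactly for algorithms that output a thresholded polynomial of fixed degree $k$, or a Boolean combination of a fixed number of them. Suppose some linear function has margin distribution $\mu$. Minimising the $l_1$ norm of the slack variables with the polynomial kernel gives training error at most an explicit quantity $h_k(\mu)$. We prove that, unless P = NP, no such algorithm can guarantee error below $h_k(\mu)-\epsilon$. This holds for every $k$, every $\epsilon>0$ and every finitely supported rational $\mu$, where the margin distribution is promised to arbitrarily small accuracy in the Wasserstein distance of order $k$. Under the same assumptions we classify the continuous non-negative margin losses that can serve as guarantees. We extend the result to non-linear functions of a fixed number of linear features, and give an application to regression.

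## 1 Introduction

Shawe-Taylor and Cristianini [22] bounded generalization in terms of norms of the slack variables. They observed that the soft margin algorithms of Cortes and Vapnik [6] optimise these bounds. Their work leaves open which function of the margin distribution is the right one. The number of margin errors can be far smaller than the sum of the slacks, but it is hard to minimise. One would like to know the smallest function that an efficient algorithm can guarantee.

Some earlier answers restrict the algorithm. Ben-David *et al.* [2] showed that the $l_1$ measure is optimal among convex losses up to a factor of two. Daniely *et al.* [8] gave lower bounds for convex losses combined with kernels.

For arbitrary algorithms, hardness results have concentrated on one extreme. It is NP-hard to find a halfspace with error below $1/2-\epsilon$ even when one with error $\epsilon$ exists [13, 15]; see also [14, 20]. Diakonikolas *et al.* [10] extended this to quadratic classifiers. Bhattacharyya, Ghoshal and Saket [3] extended it to every fixed degree, and theirs is the closest result to ours. These theorems construct particular hard margin distributions. They do not determine what can be achieved for a given one.

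We determine this for each rational margin distribution and each fixed degree. The soft margin algorithm with the polynomial kernel turns out to be optimal, with no loss in the constant, unless P = NP. The theorem of [3] is the special case of a distribution with few negative margins for which the optimal guarantee is $1/2$.

The results are worst case, and they restrict the form of the classifier. We prove nothing about growing degree or about unrestricted classifiers, for which hardness results such as [7] rely on average case assumptions.

Several ingredients are borrowed. The duality between $l_1$ polynomial approximation and moment matching was used for statistical query lower bounds in [9]. Tests with independent coordinates appear in [4, 14], and [14] combines them with moment matching. Our reduction encodes tuples of linear equations by random subspaces, as in the proof of the 2-to-2 games theorem [11, 18], and it uses the expansion theorem [19] which completed that proof. The main new step is Lemma 4.6. It shows by counting dimensions that the influential variables of a polynomial are consistent between neighbouring subspaces, whatever the sizes of its coefficients.

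A training set $S$ is a finite multiset in $\mathbb Q^n\times\{-1,1\}$, and $\mathrm{er}_S(g)$ is the fraction of it that $g$ misclassifies. The margin distribution of a real valued function $f$ is the law of $yf(x)$ for $(x,y)$ uniform on $S$. A distribution is *rational* if it has finitely many atoms, and the atoms and their probabilities are rational. We write $u_+=\max\{u,0\}$ and
$$d_k(\mu,\mu')=\inf\left(\mathbf E\|T-T'\|^k\right)^{1/k},$$
where the infimum is over couplings of $T\sim\mu$ and $T'\sim\mu'$. For distributions of labelled points the coupling must preserve the label.

**Definition 1.1** *The* sign pattern *of real polynomials $P_1,\dots,P_s$ at $x$ is the vector of truth values of $P_i(x)\ge0$. A* $(k,s)$-classifier *is a $\{-1,1\}$-valued function of the sign pattern of $s$ polynomials of degree at most $k$.*

Throughout, $k,s\ge1$ are constants, and running times are measured in the size of $S$.

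## 2 Linear Function Classes

**Definition 2.1** *For a margin distribution $\mu$ let*
$$h_k(\mu)=\frac12\inf_q\ \mathbf E_{T\sim\mu}\,(1-q(T))_+,$$
*where $q$ ranges over the odd polynomials of degree at most $k$.*

For $q(t)=t/\gamma$ the expectation is the mean slack at margin $\gamma$, divided by $\gamma$. Thus $h_1$ is the $l_1$ measure of [22], normalised and optimised over the scale.

**Theorem 2.2** *Fix $k$.*

*(a) There is a polynomial time algorithm which, given $S$, returns a $(k,1)$-classifier $g$ such that $\mathrm{er}_S(g)\le h_k(\mu)$ for the margin distribution $\mu$ of every linear function.*

*(b) Fix a rational distribution $\mu$, an integer $s$ and $0<\epsilon<h_k(\mu)$. There is a polynomial time map from 3SAT formulas to training sets $S$ with the following properties.*

- *If the formula is satisfiable, some linear function has a margin distribution $\mu'$ on $S$ with $d_k(\mu,\mu')\le\epsilon$.*
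- *If it is not, every $(k,s)$-classifier has error at least $h_k(\mu)-\epsilon$ on $S$.*

*Hence, unless P = NP, no polynomial time algorithm finds a $(k,s)$-classifier with error below $h_k(\mu)-\epsilon$ on all training sets that have the first property.*

For fixed $q$ the expectation in Definition 2.1 is continuous in $d_k$. The guarantee in (a) is therefore at most $h_k(\mu)+o(1)$ as $d_k(\mu,\mu')\to0$, so the two parts match.

As an example, let $j=\lceil k/2\rceil$, $t_0=1$, and $t_i=iL$ for $1\le i\le j$, where $L$ is a large integer. Put $\omega_0=1$ and solve the Vandermonde system
$$\sum_{i=0}^j\omega_it_i^e=0\qquad\text{for odd }e\le k.$$
Then $\omega_i=O(1/L)$ for $i\ge1$. Let $\mu$ have mass proportional to $|\omega_i|$ at $\mathrm{sgn}(\omega_i)t_i$. All but $O(1/L)$ of the margins equal $1$, yet $h_k(\mu)=1/2$, since every admissible $q$ has mean zero. This recovers the theorem of [3]. Interpolation gives $h_{k+2}(\mu)=0$, so the dependence on the degree is essential.

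The next result covers guarantees that average a loss over the margins.

**Definition 2.3** *A continuous function $\phi:\mathbb R\to[0,\infty)$ is* attainable in degree $k$ *if for every $\epsilon>0$ there are an integer $s$ and a polynomial time algorithm which, on every $S$, returns a $(k,s)$-classifier $g$ with*
$$\mathrm{er}_S(g)\le\inf_{f\ \mathrm{linear}}\ \mathbf E_S\,\phi(yf(x))+\epsilon.$$

**Corollary 2.4** *Assume P $\ne$ NP. Then $\phi$ is attainable in some degree if and only if $\phi\ge\frac12(1-q)_+$ for some odd polynomial $q$. If $\phi(t)=O(1+|t|^k)$, then $\phi$ is attainable in degree $k$ if and only if there is such a $q$ of degree at most $k$.*

The first assertion places no condition on the growth of $\phi$. Theorem 2.2(a) is proved in the next section, and the remaining claims in Section 4.3.

## 3 Algorithmics

It is convenient to allow several linear features at once. For a linear map $W:\mathbb R^n\to\mathbb R^r$, let $\Pi(S,W)$ be the law of $(Wx,y)$ on $S$. For a finitely supported distribution $\Pi$ on $\mathbb R^r\times\{-1,1\}$, put
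$$h_k(\Pi)=\frac12\inf_{\deg q\le k}\ \mathbf E_{(t,y)\sim\Pi}\,(1-yq(t))_+,$$
where $q$ is now an arbitrary polynomial on $\mathbb R^r$.

Consider the linear program
$$\text{minimise }\ \mathbf E_S\,(1-yP(x))_+\quad\text{over polynomials }P\text{ of degree at most }k. \tag{1}$$
This is the box constraint algorithm of [6] for the kernel $(1+\langle x,x'\rangle)^k$, with the norm term dropped. It has polynomial size for fixed $k$. We follow it by the best choice of threshold, as in [17].

**Proposition 3.1** *This algorithm returns a $(k,1)$-classifier whose error is at most $h_k(\Pi(S,W))$ for every $r$ and every $W$.*

**Proof**: Let $P$ solve (1). If $\theta$ is uniform on $[-1,1]$, then thresholding $P$ at $\theta$ misclassifies $(x,y)$ with probability at most $\frac12(1-yP(x))_+$. The best threshold therefore has error at most half the value of (1). Every polynomial $q(Wx)$ with $\deg q\le k$ is feasible in (1). ∎

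For odd $q$ we have $yq(f(x))=q(yf(x))$, so Theorem 2.2(a) follows.

The dual program identifies the part of the distribution on which polynomials are of no use.

**Lemma 3.2** *Let $\Pi$ be rational with $h=h_k(\Pi)>0$. Then*
$$\Pi=h\,(\nu_+\times\delta_{1})+h\,(\nu_-\times\delta_{-1})+(1-2h)\,\Pi_0,$$
*where all the distributions are rational and $\nu_+,\nu_-$ have the same moments up to degree $k$. Moreover, for every $\beta>0$ there are rational distributions $\nu'_\pm$, with $d_k(\nu_\pm,\nu'_\pm)\le\beta$, which have the same moments up to degree $2k$.*

**Proof**: We have $(1-u)_+=\max_{0\le\alpha\le1}\alpha(1-u)$. Linear programming duality gives
$$2h=\max\left\{\mathbf E\,\alpha(t,y)\ :\ 0\le\alpha\le1,\ \ \mathbf E\,\alpha(t,y)\,y\,q(t)=0\text{ whenever }\deg q\le k\right\},$$
and the maximum is attained at a rational $\alpha$. Taking $q=1$ shows that the measure $\alpha\Pi$ gives mass $h$ to each label. Normalising its two halves gives $\nu_\pm$.

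No non-zero polynomial of degree at most $2k$ vanishes on $Z=\{0,\dots,2k\}^r$. Hence every vector of moments up to degree $2k$ is realised by a signed measure on $Z$, which may be taken to be a fixed rational linear function of that vector.

Rescale by a large integer $L$. We obtain a signed measure $\omega$ on $LZ$ with the same moments as $\nu_+-\nu_-$ up to degree $2k$. These moments vanish up to degree $k$, so $\omega$ has total variation $O(L^{-k-1})$. Its positive and negative parts $\omega^+,\omega^-$ have a common mass $m$. Put
$$\nu'_+=\frac{\nu_++\omega^-}{1+m},\qquad \nu'_-=\frac{\nu_-+\omega^+}{1+m}.$$
The moments now agree up to degree $2k$, and $d_k(\nu_\pm,\nu'_\pm)^k=O(mL^k)=O(1/L)$. ∎

## 4 Non-linear Function Spaces

The next theorem shows that Proposition 3.1 is optimal for every $r$. It applies, for example, when the data are explained by a network with $r$ units in its first layer. It holds even if the joint distribution of those units and the label is known in advance.

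**Theorem 4.1** *Fix $k$, $s$, a rational distribution $\Pi$ on $\mathbb R^r\times\{-1,1\}$, and $0<\epsilon<h_k(\Pi)$. There is a polynomial time map from 3SAT formulas to training sets $S$ with the following properties.*

- *If the formula is satisfiable, then $d_k(\Pi(S,W),\Pi)\le\epsilon$ for some $W$.*
- *If it is not, every $(k,s)$-classifier has error at least $h_k(\Pi)-\epsilon$ on $S$.*

The work lies in the following proposition.

**Proposition 4.2** *Let $Y$ be a finite set, and let $(\nu_y)_{y\in Y}$ be rational distributions on $\mathbb R^r$ with the same moments up to degree $2k$. Fix $s$ and $\epsilon>0$. There is a constant $C$ such that, for every $\zeta>0$, there is a polynomial time map from 3SAT formulas to uniform distributions $(D_y)_{y\in Y}$ on multisets of rational points, with the following properties.*

*(i) If the formula is satisfiable, there is a linear map $W$ such that for each $y$ the law of $Wx$ under $D_y$ is within total variation distance $\zeta$ of $\nu_y$. Both laws are supported in the ball of radius $C$.*

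*(ii) If it is not, then for any $s$ polynomials of degree at most $k$ and any $y,y'\in Y$, the laws of the sign pattern under $D_y$ and $D_{y'}$ are within total variation distance $\epsilon$.*

We need three known tools. A *system* on a set of variables $V$ is a multiset of equations $\sigma(v_1)\sigma(v_2)\sigma(v_3)=b$, where $b=\pm1$ and the unknown is an assignment $\sigma:V\to\{-1,1\}$. Its *value* is the largest fraction of equations satisfied by one assignment.

**Theorem 4.3** *[16] For every $\zeta'>0$ there is a polynomial time map from 3SAT formulas to systems. The value is at least $1-\zeta'$ if the formula is satisfiable, and at most $2/3$ otherwise.*

Let $\Lambda=\mathbb F_2^\ell$, let $G$ be a finite vector space over $\mathbb F_2$, and let $\mathcal M$ be the space of linear maps $\Lambda\to G$. For $u\in G$ and $\lambda\in\Lambda$, write $u\otimes\lambda$ for the map $z\mapsto(\lambda\cdot z)u$. A *restriction of order* $\rho$ is a non-empty set of the form
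$$\{M\in\mathcal M:\ M|_Q=R,\ \ \pi M=R'\},$$
where $Q\subseteq\Lambda$ is a subspace of dimension at most $\rho$ and $\pi:G\to\mathbb F_2^\rho$ is linear.

The next result is the expansion theorem of Khot, Minzer and Safra. We use its form for linear maps, which was introduced in [1] and is proved directly in [12].

**Theorem 4.4** *[19, 12] For every $c>0$ there are an integer $\rho$ and a number $\delta>0$ such that the following holds when $\ell$ is large enough in terms of $c$, and $\dim G$ is large enough in terms of $c$ and $\ell$. Let $\Omega\subseteq\mathcal M$ be non-empty, and suppose that*
$$\Pr[M+u\otimes\lambda\in\Omega]\ge c$$
*for independent uniform $M\in\Omega$, $u\in G$ and $\lambda\in\Lambda$. Then $\Omega$ has density at least $\delta$ in some restriction of order $\rho$.*

Now let $p$ be a polynomial of degree at most $k$ in independent vectors $\xi_a\sim\nu_y$. The *influence* of the index $a$ is $\mathrm{Inf}_a(p)=\mathbf E\,\mathrm{Var}_{\xi_a}(p)$. We call $a$ *$\tau$-influential* if $\mathrm{Inf}_a(p)>\tau\,\mathrm{Var}(p)$. These quantities involve only moments up to degree $2k$, so they do not depend on $y$. Each term in the orthogonal expansion of $p$ involves at most $k$ indices, and hence
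$$\sum_a\mathrm{Inf}_a(p)\le k\,\mathrm{Var}(p). \tag{2}$$

**Lemma 4.5** *Let $(\nu_y)$ be as in Proposition 4.2. For every $s$ and $\epsilon>0$ there is $\tau>0$, independent of the number of indices, with the following property. If $p_1,\dots,p_s$ have degree at most $k$ and none has a $\tau$-influential index, then the laws of their sign pattern for any two values of $y$ are within total variation distance $\epsilon$.*

**Proof**: This is a form of the invariance principle [21]. The derivation is in Appendix A. ∎

### 4.1 The construction

The construction has two integer parameters $\ell$ and $N$, to be chosen later. Let $K=\mathbb F_2^2$, with non-zero elements $\kappa_1,\kappa_2,\kappa_3$, and let $G=K^N$.

Adjoin a blank symbol $*$ to $V$, and extend every assignment by $\sigma(*)=1$. For an equation $e=(v_1,v_2,v_3,b)$ define
$$v_e(\kappa_i)=v_i,\qquad b_e(\kappa_i)=b,\qquad v_e(0)=*,\qquad b_e(0)=1.$$
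If $\sigma$ satisfies $e$, then $\kappa\mapsto b_e(\kappa)\sigma(v_e(\kappa))$ is a character of $K$, because its three values at the non-zero elements have product $b^4=1$.

Let $\mathcal E$ be the Euclidean space with basis vectors $\mathbf e_v$ indexed by $v\in(V\cup\{*\})^N$. For a tuple of equations $U=(e_1,\dots,e_N)$ and $g\in G$, put
$$X_U(g)=\Big(\prod_{j=1}^N b_{e_j}(g_j)\Big)\ \mathbf e_{(v_{e_1}(g_1),\dots,v_{e_N}(g_N))}.$$

To draw a point from $D_y$, choose independently

- a uniform tuple $U$ of $N$ equations,
- a uniform map $M\in\mathcal M$, and
- a vector $\xi_a\sim\nu_y$ for each $a\in\Lambda$.

The point is
$$x(U,M,\xi)=\sum_{z\in\Lambda}X_U(Mz)\otimes\hat\xi(z)\ \in\ \mathcal E\otimes\mathbb R^r,\qquad\text{where }\ \hat\xi(z)=2^{-\ell}\sum_{a\in\Lambda}(-1)^{a\cdot z}\xi_a. \tag{3}$$
Since $\ell$, $N$ and the $\nu_y$ are fixed, $D_y$ is uniform on a multiset that can be listed in polynomial time.

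### 4.2 Influential indices

Fix a polynomial $P$ of degree at most $k$ on $\mathcal E\otimes\mathbb R^r$, and fix $\tau>0$. Write
$$p_{U,M}(\xi)=P(x(U,M,\xi)),$$
and let $\mathcal L(U,M)\subseteq\Lambda$ be the set of $\tau$-influential indices of $p_{U,M}$. By (2), this set has at most $B=k/\tau$ elements.

We shall show that $\mathcal L(U,M)$ is usually empty when the system has value at most $2/3$. The first step holds for every system.

**Lemma 4.6** *For every $\epsilon_1>0$ there is $c>0$, depending only on $k$, $\tau$ and $\epsilon_1$, with the following property. Fix $U$, and let $\Omega\subseteq\mathcal M$ be a set of density at least $\epsilon_1$ on which $\mathcal L(U,M)\ne\emptyset$. Then there are an index $a$ and a non-empty set*
$$\Omega_a\subseteq\{M\in\Omega:\ a\in\mathcal L(U,M)\}$$
*such that $\Pr[M+u\otimes\lambda\in\Omega_a]\ge c$ for independent uniform $M\in\Omega_a$, $u\in G$ and $\lambda\in\Lambda$.*

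**Proof**: Select one element of $\mathcal L(U,M)$ for each $M\in\Omega$. This partitions $\Omega$ into classes $\Omega_a$. For an integer $d$ put
$$\Delta=k\,4^{dk},\qquad c=\frac{\epsilon_1^2\tau}{2k\Delta},$$
and take $d$ so large that $2^{-d^2}\le c$.

Choose independent uniform linear maps
$$M_0:\Lambda\to G,\qquad F:\Lambda\to\mathbb F_2^d,\qquad E:\mathbb F_2^d\to G.$$
For each $d\times d$ matrix $A$ over $\mathbb F_2$, let $M_A=M_0+EAF$.

We claim that the $2^{d^2}$ polynomials $p_{U,M_A}$ span a space of dimension at most $\Delta$ modulo constants. Write $P(x)=P(0)+\sum_{j=1}^kP_j(x,\dots,x)$, where $P_j$ is $j$-linear. For $w,w'\in(\mathbb F_2^d)^j$ define
$$q_{w,w'}(\xi)=\sum_{z_1,\dots,z_j\,:\ Fz_i=w_i}P_j\Big(X_U(M_0z_1+Ew'_1)\otimes\hat\xi(z_1),\ \dots,\ X_U(M_0z_j+Ew'_j)\otimes\hat\xi(z_j)\Big).$$
There are at most $\Delta$ of these polynomials, and they do not depend on $A$. Expanding (3) by multilinearity gives
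$$p_{U,M_A}=P(0)+\sum_{j=1}^k\ \sum_{w\in(\mathbb F_2^d)^j}q_{w,(Aw_1,\dots,Aw_j)},$$
which proves the claim.

Centre the members of this space, and take an orthonormal basis $(q_i)$ of the result in $L_2$. The square root of $\mathrm{Inf}_a$ is a seminorm. So by the Cauchy–Schwarz inequality, every $p$ in the space satisfies
$$\mathrm{Inf}_a(p)\le\mathrm{Var}(p)\sum_i\mathrm{Inf}_a(q_i).$$
If $a$ is $\tau$-influential for some $p_{U,M_A}$, then $\sum_i\mathrm{Inf}_a(q_i)>\tau$. By (2) there are at most $k\Delta/\tau$ such indices. Thus the maps $M_A$ meet at most $k\Delta/\tau$ of the classes $\Omega_a$.

Let $\theta$ be the fraction of matrices $A$ with $M_A\in\Omega$. For independent uniform $A$ and $A'$, the maps $M_A$ and $M_{A'}$ lie in a common class with probability at least $\theta^2\tau/(k\Delta)$. Now average over $M_0$, $E$ and $F$. Each $M_A$ is uniform, so $\mathbf E\,\theta\ge\epsilon_1$, and the averaged probability is at least $2c$. The event $A=A'$ has probability at most $c$. Hence there are fixed matrices $A\ne A'$ for which $M_A$ and $M_{A'}$ lie in a common class with probability at least $c$.

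Let $m\ge1$ be the rank of $A'-A$. Write this matrix as a sum of $m$ outer products, with linearly independent left factors and linearly independent right factors. This shows that
$$M_{A'}-M_A=E(A'-A)F$$
is a sum of $m$ independent copies of $u\otimes\lambda$. It is also independent of $M_A$.

Define the operator $\mathcal Tf(M)=\mathbf E_{u,\lambda}f(M+u\otimes\lambda)$. With the inner product of the uniform distribution on $\mathcal M$, we have shown that
$$\sum_a\langle 1_{\Omega_a},\mathcal T^m1_{\Omega_a}\rangle\ge c.$$
The characters of $\mathcal M$ diagonalise $\mathcal T$, and the character given by a matrix of rank $j$ has eigenvalue $2^{-j}$. All eigenvalues therefore lie in $[0,1]$, so the inequality remains true with $\mathcal T$ in place of $\mathcal T^m$. The densities of the classes sum to at most one. Hence some non-empty class satisfies
$$\langle 1_{\Omega_a},\mathcal T1_{\Omega_a}\rangle\ge c\,\langle 1_{\Omega_a},1_{\Omega_a}\rangle,$$
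as required. ∎

Theorem 4.4 will turn this into a restriction on which one index is often influential. To rule that out, we study the functions
$$H_z(U,M)=\sum_{a\in\mathcal L(U,M)}(-1)^{a\cdot z},\qquad z\in\Lambda,$$
which are bounded by $B$ in absolute value. Let $M_j:\Lambda\to K$ be the $j$th component of $M$. We use two properties.

**(P1)** If $M_j=0$, then $H_z(U,M)$ does not depend on $e_j$.

**(P2)** Fix $\lambda$ with $\lambda\cdot z=1$, and let $M_j=\kappa\otimes\lambda$ with $\kappa\ne0$. Then $b_{e_j}(\kappa)H_z(U,M)$ depends on the pair $(e_j,\kappa)$ only through the variable $v_{e_j}(\kappa)$.

Property (P1) is immediate from (3). For (P2), the pair $(e_j,\kappa)$ enters $X_U(Mz')$ only through that variable and the factor $b_{e_j}(\kappa)^{\lambda\cdot z'}$. Changing the sign $b_{e_j}(\kappa)$ thus multiplies each $\hat\xi(z')$ by $(-1)^{\lambda\cdot z'}$, which is the same as replacing each $\xi_a$ by $\xi_{a+\lambda}$. This translates $\mathcal L(U,M)$ by $\lambda$, and so changes the sign of $H_z$.

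Call a pair $(U,M)$ *$\eta$-flat* if the following holds for every subspace $Q\subseteq\Lambda$ and every $z\notin Q$. All Fourier coefficients of $H_z(U,\cdot)$ on the affine space $\{M':M'|_Q=M|_Q\}$, including the mean, are at most $\eta$ in absolute value. These absolute values do not depend on the choice of origin in the affine space.

**Lemma 4.7** *Fix $\ell$, $B$, $\eta>0$ and $\epsilon_1>0$. For all sufficiently large $N$, every system of value at most $2/3$ and every $P$, a uniform pair $(U,M)$ is $\eta$-flat with probability at least $1-\epsilon_1$.*

**Proof**: The number of pairs $(Q,z)$ depends only on $\ell$. It therefore suffices to treat one pair and bound its failure probability by $3\beta$, for an arbitrary $\beta>0$. Choose an integer $J$, and then an integer $I$, such that
$$\frac{4B^2}{\eta^2}\left(\frac23\right)^J\le\beta,\qquad 2^{\ell J}B\sqrt{2/I}<\frac\eta2.$$

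Let $R=M|_Q$, and call a coordinate $j$ *free* if $R_j=0$. The coordinates are free independently, each with probability at least $4^{-\ell}$. For large $N$ there are at least $IJ$ free coordinates, except with probability $\beta$. Fix such an $R$, and choose $I$ disjoint blocks of $J$ free coordinates. The tuple $U$ is still uniform.

Let $\Gamma$ be the group of linear maps $\Lambda\to K$ that vanish on $Q$, so that $|\Gamma|\le4^\ell$. Take an extension $M^0$ of $R$ which is zero at all free coordinates, and put
$$f_U(m)=H_z(U,M^0+m),\qquad m\in\Gamma^N.$$
Given a block $\mathcal J$, a character $\psi$ of the coordinates outside $\mathcal J$, and $m\in\Gamma^{\mathcal J}$, define
$$\Phi_\psi(m)=\mathbf E_{m'}\,f_U(m,m')\,\psi(m')=\sum_{\chi}\hat f_U(\chi,\psi)\,\chi(m). \tag{4}$$
Here $m'$ ranges over the coordinates outside $\mathcal J$, and $\chi$ over the characters of $\Gamma^{\mathcal J}$. Let $\mathcal A_{\mathcal J}$ be the event that for some $\psi$ we have $|\Phi_\psi(0)|>\eta/2$ and
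$$m\mapsto\mathrm{sgn}\big(\Phi_\psi(m)\Phi_\psi(0)\big)\quad\text{is a character of }\Gamma^{\mathcal J}. \tag{5}$$

We first show that a Fourier coefficient larger than $\eta$ forces $\mathcal A_{\mathcal J}$ for at least half of the blocks. Suppose $|\hat f_U(\varphi)|>\eta$. For each block, consider the characters that differ from $\varphi$ inside the block and agree with it outside. These sets of characters are disjoint for different blocks. By Parseval's identity, for at least half of the blocks the squares of the corresponding coefficients sum to at most $2B^2/I$.

For such a block write $\varphi=(\chi_0,\psi)$. By (4) and the Cauchy–Schwarz inequality,
$$\big|\Phi_\psi(m)-\hat f_U(\varphi)\chi_0(m)\big|\le|\Gamma|^{J/2}B\sqrt{2/I}<\frac\eta2\qquad\text{for every }m.$$
Hence $|\Phi_\psi(0)|>\eta/2$, and the function in (5) equals $\chi_0$.

We next show that $\Pr[\mathcal A_{\mathcal J}]\le\beta$. Fix the equations outside $\mathcal J$. By (P1), the function $f_U(0,\cdot)$ is now fixed. By Parseval's identity, at most $4B^2/\eta^2$ characters $\psi$ have $|\Phi_\psi(0)|>\eta/2$. Fix one of them.

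Since $z\notin Q$, there is a $\lambda$ orthogonal to $Q$ with $\lambda\cdot z=1$. For $j\in\mathcal J$ and $\kappa\ne0$, let $m_{j,\kappa}\in\Gamma^{\mathcal J}$ equal $\kappa\otimes\lambda$ at coordinate $j$ and zero elsewhere. By (P1) and (P2),
$$\Phi_\psi(m_{j,\kappa})=b_{e_j}(\kappa)\,C_j\big(v_{e_j}(\kappa)\big),$$
where the function $C_j:V\to\mathbb R$ does not depend on any of the equations in $\mathcal J$. Define an assignment
$$\sigma_j(v)=\mathrm{sgn}\big(C_j(v)\Phi_\psi(0)\big),$$
taking the value $1$ where $C_j(v)=0$.

The three elements $m_{j,\kappa_1}$, $m_{j,\kappa_2}$, $m_{j,\kappa_3}$ sum to zero. If (5) holds, their signs have product one, which says exactly that $\sigma_j$ satisfies $e_j$. The assignments $\sigma_j$ are fixed, and the $J$ equations in the block are independent and uniform. So (5) has probability at most $(2/3)^J$. Summing over $\psi$ gives $\Pr[\mathcal A_{\mathcal J}]\le\beta$.

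By Markov's inequality, the probability that at least half of the events $\mathcal A_{\mathcal J}$ occur is at most $2\beta$. Including the exceptional values of $R$, the failure probability is at most $3\beta$. ∎

**Lemma 4.8** *For all $k$, $\tau$ and $\epsilon_1>0$ there are $\ell$ and $N$ such that, for every system of value at most $2/3$ and every $P$ of degree at most $k$,*
$$\Pr_{U,M}[\mathcal L(U,M)\ne\emptyset]\le2\epsilon_1.$$

**Proof**: Take $c$ from Lemma 4.6, and then $\rho$ and $\delta$ from Theorem 4.4. Choose $\ell$ large enough for that theorem, and such that $2^{\rho-\ell}B<\delta/2$. Choose $\eta$ with $2^{\rho\ell}\eta<\delta/2$. Finally take $N$ large enough for Theorem 4.4 and Lemma 4.7.

Fix $U$, and let $\Omega$ be the set of $M$ for which $(U,M)$ is $\eta$-flat and $\mathcal L(U,M)\ne\emptyset$. By Lemma 4.7 it suffices to show that $\Omega$ has density less than $\epsilon_1$.

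Suppose otherwise. Lemma 4.6 and Theorem 4.4 give an index $a$ and a restriction
$$\mathcal C=\{M:\ M|_Q=R,\ \pi M=R'\}$$
of order $\rho$ in which $\Omega_a$ has density at least $\delta$. Since $\mathcal C$ meets $\Omega$, flatness applies to the affine space $\{M:M|_Q=R\}$.

Inside this space, $\mathcal C$ is an affine subspace of codimension at most $\rho\ell$. The mean of $H_z$ over $\mathcal C$ is therefore a signed sum of at most $2^{\rho\ell}$ Fourier coefficients. For $z\notin Q$ it is at most $2^{\rho\ell}\eta$ in absolute value. For the at most $2^\rho$ elements $z\in Q$ we use $|H_z|\le B$. Fourier inversion gives
$$\delta\le\Pr_{M\in\mathcal C}[a\in\mathcal L(U,M)]=2^{-\ell}\sum_{z\in\Lambda}(-1)^{a\cdot z}\ \mathbf E_{M\in\mathcal C}H_z(U,M)\le2^{\rho-\ell}B+2^{\rho\ell}\eta<\delta,$$
a contradiction. ∎

### 4.3 From matching moments to margin distributions

**Proof of Proposition 4.2**: Take $\tau$ from Lemma 4.5 with accuracy $\epsilon/2$. Take $\ell$ and $N$ from Lemma 4.8 with $\epsilon_1=\epsilon/(4s)$. Let $C$ be $2^\ell$ times the largest norm of an atom of any $\nu_y$. Given $\zeta$, apply Theorem 4.3 with $\zeta'=\zeta/N$, and construct the distributions $D_y$ by (3).

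Suppose the formula is satisfiable, and let $\sigma$ satisfy at least a $1-\zeta'$ fraction of the equations. Define
$$W(\mathbf e_v\otimes t)=\sigma(v_1)\cdots\sigma(v_N)\,t.$$
We always have $\|Wx\|\le\sum_z\|\hat\xi(z)\|\le C$.

With probability at least $1-\zeta$, the assignment $\sigma$ satisfies every equation in $U$. In that case
$$g\mapsto\prod_jb_{e_j}(g_j)\,\sigma(v_{e_j}(g_j))$$
is a character of $G$. Its composition with $M$ is $z\mapsto(-1)^{a\cdot z}$ for some $a$ determined by $U$ and $M$. Then
$$Wx=\sum_z(-1)^{a\cdot z}\hat\xi(z)=\xi_a,$$
which has law $\nu_y$. This proves (i).

Suppose the formula is unsatisfiable, and fix $s$ polynomials. By Lemma 4.8, except with probability $2s\epsilon_1=\epsilon/2$ over $(U,M)$, none of the corresponding polynomials in $\xi$ has a $\tau$-influential index. Lemma 4.5 applies to each remaining pair $(U,M)$. The law of $(U,M)$ does not depend on $y$, so (ii) follows. ∎

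**Proof of Theorem 4.1**: Apply Lemma 3.2 with $\beta=\epsilon/2$. Then apply Proposition 4.2 to $\nu'_\pm$, choosing $\zeta$ so that $2C\zeta^{1/k}\le\epsilon/2$.

Let $S$ consist of $D_+$ with label $1$ and weight $h$, of $D_-$ with label $-1$ and weight $h$, and of $\Pi_0$ with weight $1-2h$. The points of $\Pi_0$ are placed in $r$ new coordinates. The weights are fixed rationals, so they can be realised by repeating points.

In the satisfiable case, extend $W$ by the identity on the new coordinates. Then $d_k(\Pi(S,W),\Pi)\le\epsilon$. In the unsatisfiable case, every $(k,s)$-classifier $g$ has
$$\mathrm{er}_S(g)\ge h\big(D_+[g=-1]+D_-[g=1]\big)\ge h(1-\epsilon)\ge h-\epsilon.\qquad∎$$

**Proof of Theorem 2.2(b)**: Let $\Pi$ be the law of $(yT,y)$, where $T\sim\mu$ and $y$ is an independent uniform sign. Let $q$ be any polynomial of degree at most $k$, with odd part $q_o$. By convexity,
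$$\mathbf E(1-yq(yT))_+=\tfrac12\,\mathbf E\big[(1-q(T))_++(1+q(-T))_+\big]\ge\mathbf E(1-q_o(T))_+,$$
with equality when $q$ is odd. Thus $h_k(\Pi)=h_k(\mu)$, and we may apply Theorem 4.1 with $r=1$. A coupling that preserves labels gives a coupling of the margins with the same cost.

An algorithm as in the last assertion would decide 3SAT, since the error of its output can be checked. ∎

**Proof of Corollary 2.4**: Sufficiency follows from Theorem 2.2(a).

For necessity, suppose that no odd $q$ of degree at most $j$ satisfies $\phi\ge\frac12(1-q)_+$. We first construct a rational distribution $\mu$ whose odd moments up to degree $j$ vanish and for which $\int\phi\,d\mu<1/2$.

Let $m(t)$ be the vector of odd powers of $t$ up to degree $j$. Let $\Psi(u)$ be the infimum of $\int\phi\,d\mu$ over distributions $\mu$ with finite support in $\mathbb Q$ and $\int m\,d\mu=u$. The function $\Psi$ is convex and non-negative. The set on which it is finite is convex, symmetric and spanning, so it contains a neighbourhood of zero. A subgradient at zero yields an odd polynomial $q$ of degree at most $j$ with
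$$\phi(t)\ge\Psi(m(t))\ge\Psi(0)-q(t)/2\qquad\text{for all rational }t.$$
If $\Psi(0)\ge1/2$, then continuity and non-negativity give $\phi\ge\frac12(1-q)_+$, contrary to our assumption. Hence some $\mu$ has $\int m\,d\mu=0$ and $\int\phi\,d\mu<1/2$. On its support the moment conditions define a rational polytope of weights. Passing to a vertex that minimises $\int\phi\,d\mu$ makes $\mu$ rational.

For the second assertion take $j=k$. Then $h_k(\mu)=1/2$, and the growth condition makes $\int\phi\,d\mu'$ continuous in $\mu'$ for the distance $d_k$. Theorem 2.2(b), with $\epsilon$ small, shows that $\phi$ is not attainable in degree $k$.

For the first assertion let $k$ be arbitrary and take $j=2k$. Then $\mu$ and its reflection have the same moments up to degree $2k$. Apply Proposition 4.2 to them, and give them the labels $1$ and $-1$ with equal weights. In the satisfiable case the average loss of $W$ is at most
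$$\int\phi\,d\mu+\zeta\max_{|t|\le C}\phi(t).$$
In the unsatisfiable case every $(k,s)$-classifier has error at least $(1-\epsilon)/2$. Choosing first $\epsilon$ and then $\zeta$ small shows that $\phi$ is not attainable in degree $k$. ∎

## 5 Regression

In [22] the probability that a regressor errs by more than $\theta$ is bounded in terms of the $l_2$ norm of its training residuals. For $p\ge1$, minimising the mean $p$th power of the residuals is a convex problem. Markov's inequality then controls the fraction of residuals that exceed $\theta$. We show that for $p<1$ no such guarantee can be obtained with a polynomial of fixed degree, unless P = NP.

**Theorem 5.1** *Fix $k$, $\theta>0$, $0<p<1$ and $0<\epsilon<1/2$. For training sets with rational targets, it is NP-hard to distinguish between the following cases.*

- *Some linear function $f$ fits at least a $1-\epsilon$ fraction of the points exactly, and $\mathbf E_S|f(x)-y|^p\le\epsilon$.*
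- *Every polynomial $P$ of degree at most $k$ has $|P(x)-y|>\theta$ on at least a $1-\epsilon$ fraction of the points.*

**Proof**: Let $Y$ be a set of at least $2/\epsilon$ integers whose mutual distances exceed $2\theta$. Take an integer $L$ and a rational $\beta\in(0,1)$. For $y\in Y$ put
$$\nu_y=(1-\beta)\delta_y+\beta\sum_{i=0}^{2k}\Big(\frac1{2k+1}+\omega_{y,i}\Big)\delta_{iL/\beta},$$
where the numbers $\omega_{y,i}$ solve the Vandermonde system
$$\sum_i\omega_{y,i}=0,\qquad\sum_i\omega_{y,i}\,i^j=-(1-\beta)\,\beta^{j-1}(y/L)^j\quad(1\le j\le2k).$$
The solutions are $O(1/L)$, uniformly in $\beta$. We may therefore fix $L$ so that all the weights are positive. By construction, the moments of $\nu_y$ up to degree $2k$ do not depend on $y$.

Under $\nu_y$ we have $t=y$ with probability at least $1-\beta$, and $\mathbf E|t-y|^p=O(\beta^{1-p})$. Choose $\beta\le\epsilon/2$ so that this expectation is at most $\epsilon/2$.

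Apply Proposition 4.2 with $s=2|Y|$ and accuracy $\epsilon/2$. Give the points of $D_y$ the target $y$, and weight the targets equally. If $\zeta$ is small enough, the satisfiable case gives the first alternative.

In the unsatisfiable case, the events $A_y=\{|P(x)-y|\le\theta\}$ are disjoint. They are determined by the sign pattern of the $2|Y|$ polynomials $\theta\pm(P-y)$. Fixing any $y_0\in Y$, we obtain
$$\frac1{|Y|}\sum_yD_y(A_y)\le\frac1{|Y|}\sum_yD_{y_0}(A_y)+\frac\epsilon2\le\frac1{|Y|}+\frac\epsilon2\le\epsilon.\qquad∎$$

## References

[1] B. Barak, P. Kothari and D. Steurer, Small-set expansion in shortcode graph and the 2-to-2 conjecture, *Proceedings of ITCS*, 2019.

[2] S. Ben-David, D. Loker, N. Srebro and K. Sridharan, Minimizing the misclassification error rate using a surrogate convex loss, *Proceedings of ICML*, 2012.

[3] A. Bhattacharyya, S. Ghoshal and R. Saket, Hardness of learning noisy halfspaces using polynomial thresholds, *Proceedings of COLT*, 2018.

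[4] J. Briët, O. Regev and R. Saket, Tight hardness of the non-commutative Grothendieck problem, *Proceedings of FOCS*, 2015.

[5] A. Carbery and J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$, *Mathematical Research Letters* **8**, 2001.

[6] C. Cortes and V. Vapnik, Support-vector networks, *Machine Learning* **20**, 1995.

[7] A. Daniely, Complexity theoretic limitations on learning halfspaces, *Proceedings of STOC*, 2016.

[8] A. Daniely, N. Linial and S. Shalev-Shwartz, The complexity of learning halfspaces using generalized linear methods, *Proceedings of COLT*, 2014.

[9] I. Diakonikolas, D. Kane, T. Pittas and N. Zarifis, The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model, *Proceedings of COLT*, 2021.

[10] I. Diakonikolas, R. O'Donnell, R. Servedio and Y. Wu, Hardness results for agnostically learning low-degree polynomial threshold functions, *Proceedings of SODA*, 2011.

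[11] I. Dinur, S. Khot, G. Kindler, D. Minzer and M. Safra, Towards a proof of the 2-to-1 games conjecture?, *Proceedings of STOC*, 2018.

[12] D. Ellis, G. Kindler and N. Lifshitz, An analogue of Bonami's lemma for functions on spaces of linear maps, and 2-2 games, *Proceedings of STOC*, 2023.

[13] V. Feldman, P. Gopalan, S. Khot and A. Ponnuswami, On agnostic learning of parities, monomials, and halfspaces, *SIAM Journal on Computing* **39**, 2009.

[14] V. Feldman, V. Guruswami, P. Raghavendra and Y. Wu, Agnostic learning of monomials by halfspaces is hard, *SIAM Journal on Computing* **41**, 2012.

[15] V. Guruswami and P. Raghavendra, Hardness of learning halfspaces with noise, *SIAM Journal on Computing* **39**, 2009.

[16] J. Håstad, Some optimal inapproximability results, *Journal of the ACM* **48**, 2001.

[17] A. Kalai, A. Klivans, Y. Mansour and R. Servedio, Agnostically learning halfspaces, *SIAM Journal on Computing* **37**, 2008.

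[18] S. Khot, D. Minzer and M. Safra, On independent sets, 2-to-2 games, and Grassmann graphs, *Proceedings of STOC*, 2017.

[19] S. Khot, D. Minzer and M. Safra, Pseudorandom sets in Grassmann graph have near-perfect expansion, *Annals of Mathematics* **198**, 2023.

[20] S. Khot and R. Saket, On the hardness of learning intersections of two halfspaces, *Journal of Computer and System Sciences* **77**, 2011.

[21] E. Mossel, R. O'Donnell and K. Oleszkiewicz, Noise stability of functions with low influences: invariance and optimality, *Annals of Mathematics* **171**, 2010.

[22] J. Shawe-Taylor and N. Cristianini, Further results on the margin distribution, *Proceedings of COLT*, 1999.

## Appendix A

**Proof of Lemma 4.5**: The $L_2(\nu_y)$ inner product on polynomials of degree at most $k$ on $\mathbb R^r$ is the same for every $y$. A polynomial of norm zero vanishes almost surely under every $\nu_y$. Choose an orthonormal basis $1,\psi_1,\dots,\psi_m$ modulo such polynomials, and put
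$$Z_a=(\psi_1(\xi_a),\dots,\psi_m(\xi_a)).$$
The vectors $Z_a$ are independent, with mean zero and identity covariance.

Almost surely $p_i(\xi)=\tilde p_i(Z)$, where $\tilde p_i$ has degree at most $k$, is affine in each $Z_a$, and does not depend on $y$. The influence of $a$ is the sum of the squared coefficients of the terms that involve $Z_a$. A polynomial of variance zero equals the same constant for every $y$ and can be ignored. We scale the others to have variance one.

Let $\Theta:\mathbb R^s\to\mathbb R$ be smooth with bounded third derivatives. Replace the vectors $Z_a$, one at a time, by independent standard Gaussian vectors $Z'_a$. At the step for $a$, write $\tilde p_i=A_i+L_i$, where $A_i$ does not involve the $a$th vector and $L_i$ is linear in it. Expand $\Theta$ about $(A_1,\dots,A_s)$. The terms of order at most two have the same expectation before and after the replacement.

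We use hypercontractivity [21, Section 3] for the remainder. It applies to a polynomial of degree at most $k$ that is affine in each of several independent vectors, each distributed as $Z_a$ or $Z'_a$. It bounds the $L_3$ norm by a constant times the $L_2$ norm, where the constant depends only on $k$ and $\nu_y$. The remainder at step $a$ is therefore $O\big(\sum_i\mathrm{Inf}_a(p_i)^{3/2}\big)$. Summing over $a$ and using (2), we obtain
$$\big|\mathbf E\,\Theta(\tilde p(Z))-\mathbf E\,\Theta(\tilde p(Z'))\big|\le C_\Theta\sqrt\tau, \tag{6}$$
where $C_\Theta$ depends only on $\Theta$, $k$, $s$ and the distributions $\nu_y$.

Fix a sign pattern and a number $\beta>0$. The indicator of the pattern lies between two smooth functions $\Theta^-\le\Theta^+$, with values in $[0,1]$ and bounded third derivatives, which agree whenever all arguments exceed $\beta$ in absolute value. Each $\tilde p_i(Z')$ has $L_2$ norm at least one. The Carbery–Wright inequality [5] therefore gives
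$$\Pr\big[|\tilde p_i(Z')|\le\beta\big]\le C_0k\beta^{1/k},$$
where $C_0$ is an absolute constant.

Applying (6) to $\Theta^+$ and $\Theta^-$, the probability of the pattern under any $\nu_y$ differs from its Gaussian probability by at most
$$C_0sk\beta^{1/k}+\max\{C_{\Theta^+},C_{\Theta^-}\}\sqrt\tau.$$
The Gaussian probability does not depend on $y$. Choose first $\beta$ and then $\tau$ so that this bound is at most $\epsilon2^{-s}$ for each of the $2^s$ patterns. Summing over the patterns proves the lemma. ∎
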